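# Forgetting modal propositions in multi-agent S5: a characterization of the μ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Duque et al. modelled the forgetting of a propositional formula by finite action models, and asked for an action of forgetting modal formulas. We study this question over S5 models with at least two agents. Three properties of their action serve as postulates, imposed only when the formula holds throughout the model. Facts do not change, announcing the formula restores the model up to bisimilarity, and the agent can end up not knowing the formula whenever this is compatible with such a restoration.

We prove that, among the epistemic languages closed under public actions, the modal μ-calculus is the least expressive one that can describe the forgetting of all its own formulas. The lower bound holds for every operation satisfying the postulates. For a basic epistemic formula, a finite action model with greatest fixed points as preconditions suffices. However, there is a basic formula that can be forgotten in every model throughout which it holds, but by no finite action model with conditions in propositional dynamic logic. Finally, public announcement logic with an operator ranging over all ways of forgetting is decidable and exactly as expressive as the μ-calculus.

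## 1 Introduction

An epistemic action is usually studied by defining an operation on models and then finding a static language that can describe its effects. Basic epistemic logic does this for public announcements and action models [3]. Once common knowledge is added, propositional dynamic logic (PDL) does it for action models with factual change [5]. This paper determines the corresponding language for forgetting.

The forgetting of atoms has been treated through model operations [10] and through bisimulation quantifiers and uniform interpolation [11, 13]. Fernández-Duque, Nepomuceno-Fernández, Sarrión-Morillo, Soler-Toscano and Velázquez-Quesada [12] moved from atoms to propositional formulas. Their action of forgetting $\pi$ adds worlds where $\pi$ fails. It satisfies a version of the recovery postulate of belief contraction [1]: if $\pi$ was known, announcing it undoes the action. They leave open the forgetting of modal formulas, in which what is lost concerns the knowledge of the agents.

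The difficulty is that a new world can change the truth value of a modal formula at the old ones. Repairing this may call for further worlds, and so on through the model. Later proposals address different questions. Simulation modal logic [9] quantifies over all losses of information, with no formula to be recovered. The contraction of Belardinelli and Zhang [4] applies to modal formulas and has reduction axioms, but it need not succeed. The closest work is that of Balbiani, van Ditmarsch and Herzig [2], who axiomatize announcements together with their converses for a single agent.

We work over S5 with at least two agents. We take three properties of the action in [12] as postulates and ask what every operation satisfying them must involve. The main result (Theorem 4) has two halves. First, if an epistemic language is closed under public actions and can describe the forgetting of each of its formulas, then it expresses the whole modal μ-calculus. Second, the μ-calculus is such a language. Fixed points already arise for basic formulas, since PDL cannot describe the forgetting of one particular basic formula.

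Several tools come from earlier work. Defining a greatest fixed point by guessing a post-fixed point in a bisimilar model is an idea from the theory of bisimulation quantifiers [8, 13]. The new task is to extract such a guess from an operation about which only the postulates are known. The upper bound rests on two theorems of Janin and Walukiewicz [15, 16] and adapts the projection of automata in [8]. Our action model uses type elimination in the style of Pratt [18]. Hales [14] synthesized action models for the gain of information.

**Layout of the paper.** Section 2 fixes notation. Section 3 states the postulates and builds an action model for each basic formula. Section 4 shows that its preconditions cannot be replaced by PDL formulas. Section 5 derives the μ-calculus from the postulates. Section 6 proves the converse and gives an axiomatization. Section 7 dispenses with actions that change facts.

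## 2 Basic definitions

Fix a countably infinite set $At$ of atoms and a finite set of at least two agents. The letters $a,b$ denote distinct agents, and $c$ ranges over all agents.

**Definition 1.** The basic language $\mathcal L_\Box$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_c\varphi .$$
The μ-calculus $\mathcal L_\mu$ adds greatest fixed points $\nu x.\varphi$, where the atom $x$ occurs only positively in $\varphi$. Common knowledge is $C\varphi:=\nu x.(\varphi\wedge\bigwedge_c\Box_cx)$, with $x$ fresh. The programs of PDL are built from agents and tests by union, composition and iteration.

These languages have their usual semantics on Kripke models. Simultaneous greatest fixed points are expressible in $\mathcal L_\mu$.

**Definition 2.** A *model* is a Kripke model whose relations $\sim_c$ are equivalence relations. We say *Kripke model* when arbitrary relations are allowed. A formula is *$c$-local* if, in every model, its truth value is constant on each $c$-class. It is *local* if it is $c$-local for some $c$.

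Equivalence of formulas, written $\equiv$, refers to models. We write $M\models\varphi$ if $\varphi$ holds throughout $M$, and $M|\varphi$ for the restriction of $M$ to its $\varphi$-worlds. The *component* of a world consists of the worlds reachable from it. Bisimilarity, written $\simeq$, preserves all formulas of $\mathcal L_\mu$.

**Definition 3.** An *action model* $\mathsf U$ consists of a finite set of events, an equivalence relation for each agent, a precondition for each event, and postconditions that change finitely many atoms. The product $M\otimes\mathsf U$ is defined as in [5]. Its worlds are the pairs $(w,e)$ such that $w$ satisfies the precondition of $e$. Relations are taken coordinatewise, and $p$ holds at $(w,e)$ if $w$ satisfies the postcondition of $e$ for $p$. The formula $\langle\mathsf U,e\rangle\varphi$ holds at $w$ if $(w,e)$ exists and satisfies $\varphi$.

An action model is *public* if the relation of every agent is total.

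Announcements $[!\pi]$ and assignments $[p:=\pi]$ are public actions with one event. The action models of [12], with the total relation for each agent, are public too. We use two known facts.

* **(A1)** For $\varphi\in\mathcal L_\Box$, the formula $\langle\mathsf U,e\rangle\varphi$ is equivalent to one built from atoms and the conditions of $\mathsf U$ by Boolean connectives and boxes [3, 5].
* **(A2)** If $\varphi$ and the conditions of $\mathsf U$ are in $\mathcal L_\mu$, one can compute an equivalent of $\langle\mathsf U,e\rangle\varphi$ in $\mathcal L_\mu$, with no new free atoms [6].

For (A2), a fixed point in $M\otimes\mathsf U$ is a simultaneous fixed point in $M$ with one variable per event. Postconditions affect only the atomic case.

Two constructions will recur. To *attach a leaf* to a $c$-class is to add to it a new world whose classes for the other agents are singletons. Classes of different agents always count as different objects.

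The second construction starts from a pointed Kripke model $(M,w)$. Its *ω-expansion* is the tree of sequences
$$w\,(c_1,i_1,w_1)\cdots(c_m,i_m,w_m),$$
where $i_j\in\mathbb N$ and each $w_j$ is a $c_j$-successor of the preceding world. A node has the atoms of its last world. Keep only the sequences with $c_j\ne c_{j+1}$ for all $j$, and let $\sim_c$ be the equivalence relation generated by the $c$-edges between them. The result is a model $M^\circ$ with root $w$. Each of its $c$-classes consists of a node not entered by a $c$-edge, called the *owner* of the class, together with the $c$-children of that node.

**Lemma 1.** *Let $(M,w)$ and $(N,v)$ be pointed Kripke models.*

1. *If $M$ is a model, then $(M^\circ,w)\simeq(M,w)$.*
2. *If $(M,w)\simeq(N,v)$, then $(M^\circ,w)\simeq(N^\circ,v)$.*
3. *If the atom $x$ holds at $w$, then the component of the root in $M^\circ|x$ is $(M|x)^\circ$.*

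*Proof.* For 1, the last-world map sends each $c$-class onto a $c$-class. For 2, relate the sequences that have the same agents and pointwise bisimilar worlds.

For 3, suppose that all worlds in the sequence $u$ satisfy $x$. The owner of any class of $u$ is $u$ or its parent. Every other member of that class is a child of the owner. So each $x$-node in the class again has only $x$-worlds in its sequence. All such nodes are connected to the root within $M^\circ|x$. ∎

## 3 Forgetting modal formulas

We regard forgetting $\pi$ as moving to a situation in which $\pi$ is true but unknown, and from which learning $\pi$ leads back.

**Definition 4.** A pointed model $(N,v)$ is a *$\pi$-predecessor* of $(M,w)$ if $N,v\models\pi$ and $(N|\pi,v)\simeq(M,w)$. Agent $a$ *can forget* $\pi$ at $(M,w)$ if some $\pi$-predecessor of $(M,w)$ satisfies $\neg\Box_a\pi$.

**Example 1.** Let $M$ have a single world, satisfying $p$. Agent $a$ can forget $\Box_bp$. Take three worlds $v\sim_av'\sim_bv''$, where $v$ has the original valuation and $p$ fails only at $v''$. Then $\Box_bp$ holds only at $v$, where $a$ still knows $p$. By contrast, $a$ can never forget an $a$-local formula in this sense, since she knows it whenever it is true.

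The postulates are deliberately weak. They demand nothing unless $\pi$ holds everywhere, and they allow an operation to make $\pi$ false.

**Definition 5.** A *forgetting operation* for $a$ and $\pi$ assigns to each pointed model $(M,w)$ a class of pointed models, its *outcomes*. Whenever $M\models\pi$, it must satisfy the following.

* **Facts.** The point of each outcome satisfies the same atoms as $w$.
* **Recovery.** Each outcome that satisfies $\pi$ is a $\pi$-predecessor of $(M,w)$.
* **Success.** If $a$ can forget $\pi$ at $(M,w)$, some outcome satisfies $\neg\Box_a\pi$.

Given such an operation, $\langle\dagger_a\pi\rangle\psi$ says that some outcome satisfies $\psi$.

For propositional $\pi$, the operation $\dagger\pi$ of [12, Section 5] meets these conditions. Unless $\pi$ is a tautology, it adds a copy of $M$ throughout which $\pi$ fails, and announcing $\pi$ removes exactly that copy.

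An action model with a set of designated events also defines outcomes. They are the pointed models $(M\otimes\mathsf U,(w,e))$ with $e$ designated and executable at $w$.

**Theorem 1.** *Given $\pi\in\mathcal L_\Box$ and an agent $a$, one can compute an action model with designated events and with conditions in $\mathcal L_\mu$ such that, for every $(M,w)$:*

1. *every outcome is a $\pi$-predecessor of $(M,w)$ and satisfies $\neg\Box_a\pi$;*
2. *there is an outcome if and only if $a$ can forget $\pi$ at $(M,w)$;*
3. *every outcome is bisimilar to $(M,w)$ with respect to the atoms not occurring in $\pi$.*

*Proof.* Let $\Phi$ be the set of subformulas of $\pi$. The *type* of a world is the set of members of $\Phi$ true there. The set $\Theta$ of types realized in models is finite and computable. Let $\Theta^+$ consist of the types containing $\pi$, and $\Theta^-$ of the others. Write $t\sim_ct'$ if $t$ and $t'$ contain the same formulas of the form $\Box_c\varphi$. For $\Box_c\varphi\in\Phi$ we have
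$$\Box_c\varphi\in t\iff\varphi\in t'\text{ for all }t'\sim_ct.\tag{1}$$

Let $\alpha_t$ be the conjunction of literals describing $t$ on the atoms of $\pi$. Let $D(t)$ be the set of pairs $(c,\varphi)$ such that $\Box_c\varphi\in\Phi\setminus t$ and every $t'\in\Theta^-$ with $t'\sim_ct$ contains $\varphi$. These are the demands that only a $\pi$-world can meet. Let $(Z_t)_{t\in\Theta^+}$ be the greatest solution of
$$Z_t=\alpha_t\wedge\bigwedge_c\Box_c\bigvee_{t'\sim_ct}Z_{t'}\ \wedge\bigwedge_{(c,\varphi)\in D(t)}\Diamond_c\bigvee_{t'\sim_ct,\ \varphi\notin t'}Z_{t'},\tag{2}$$
where all subscripts of $Z$ range over $\Theta^+$. The action model $\mathsf U$ has three kinds of events:

* *core* events $(t,0)$ for $t\in\Theta^+$, with precondition $Z_t$;
* *border* events $(t,c)$ for $t\in\Theta^-$ and each agent $c$, with precondition $\Diamond_c\bigvee_{t'\sim_ct}Z_{t'}$;
* *outer* events $(t,*)$ for $t\in\Theta$, with precondition $\top$.

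Put $(t,i)\sim_c(t',j)$ if $t\sim_ct'$ and either both or neither of $i,j$ belong to $\{0,c\}$. The event $(t,i)$ sets the atoms of $\pi$ as in $t$. Designate $(t,0)$ if $t\sim_at'$ for some $t'\in\Theta^-$.

By the border preconditions, a $c$-class of $M\otimes\mathsf U$ whose indices lie in $\{0,c\}$ contains a core world. We claim that each world $(u,(t,i))$ has type $t$, and argue by induction on $\Phi$. In view of (1), the only case needing attention is finding a $c$-neighbour that omits $\varphi$ when $\Box_c\varphi\notin t$.

If $i\notin\{0,c\}$, then (1) provides an outer world $(u,(t',*))$. Otherwise, take a core world $(u_0,(t_0,0))$ in the class. If $(c,\varphi)\in D(t_0)$, the last conjunct of (2) provides a core witness. If not, some $t'\in\Theta^-$ with $t'\sim_ct_0$ omits $\varphi$, and $(u_0,(t',c))$ is a witness. This proves the claim.

Every $c$-class of the product projects onto a $c$-class of $M$. If the class contains core worlds, these already project onto it, by the second conjunct of (2). Otherwise its outer worlds do. This gives item 3.

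Every neighbour of a core world is a core world or falsifies $\pi$, and core worlds keep their original valuations. Hence, after announcing $\pi$, the projection is a bisimulation on the core worlds. At a designated event, a border world witnesses $\neg\Box_a\pi$. This gives item 1 and one direction of item 2.

Conversely, let $(N,v)$ be a $\pi$-predecessor satisfying $\neg\Box_a\pi$. For $t\in\Theta^+$, let $Y_t$ be the set of $u$ such that $(M,u)\simeq(N|\pi,v')$ for some $v'$ of type $t$ in $N$. The family $(Y_t)$ is a post-fixed point of (2). The first two conjuncts follow from bisimilarity. For the third, let $(c,\varphi)\in D(t)$. A $c$-neighbour of $v'$ falsifying $\varphi$ must have its type in $\Theta^+$, so it survives the announcement and is matched in $M$.

Thus $w$ satisfies $Z_t$, where $t$ is the type of $v$. Since $v$ satisfies $\neg\Box_a\pi$, the event $(t,0)$ is designated. ∎

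## 4 The limits of action models

The fixed points in (2) decide whether forgetting is possible, and they also decide how it is done. They are needed for the second task even when the first is trivial.

**Theorem 2.** *There are $\pi,\psi\in\mathcal L_\Box$ with the following properties.*

1. *If $M\models\pi$, then $a$ can forget $\pi$ at every world of $M$.*
2. *For no forgetting operation for $a$ and $\pi$ is $\langle\dagger_a\pi\rangle\psi$ equivalent to a PDL formula, even over finite models.*

*In particular, no action model with conditions in PDL defines a forgetting operation for $a$ and $\pi$.*

The formula will force the agent to exhibit a winning strategy in a game. Take atoms $s,q$. Use the four valuations of two further atoms as mutually exclusive formulas $e_a,e_b,\mathit{start},\mathit{idle}$. For $\{c,d\}=\{a,b\}$ put
$$m_c=s\wedge e_c,\qquad T_c=\Diamond_c(\neg s\wedge q),\qquad G_c=\Diamond_c\big(m_c\wedge\neg T_d\wedge\Box_d(m_d\to T_c)\big).$$
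Then define
$$\begin{aligned}
\gamma&=(m_b\wedge T_a\to G_a)\wedge(m_a\wedge T_b\to G_b),\\
\delta&=\Box_a\gamma\wedge\big(\Diamond_a\neg s\to G_a\vee\Box_a(m_a\to T_b)\big),\\
\pi&=s\wedge\gamma\wedge(\mathit{start}\to\delta).
\end{aligned}$$
The formula $\delta$ is $a$-local, and $M\models\pi$ holds exactly when $M\models s$.

The positions of the game are the $a$-classes and the $b$-classes. At a $c$-class, player $c$ chooses an $m_c$-world in it and moves to the $d$-class of that world. A player who cannot move loses. The game on $(M,w)$ begins at the $a$-class of $w$.

**Lemma 2.** *If $M\models s$, then $a$ can forget $\pi$ at every $w$.*

*Proof.* Let $S$ be the largest set of $a$-classes each of which has a move to a $b$-class all of whose moves lead into $S$. Let $A$ be the $a$-class of $w$.

Suppose that $A\in S$. Attach a leaf satisfying $\neg s\wedge q$ to each class in $S$. At the old worlds, $T_b$ is false, while $T_a$ and $\Diamond_a\neg s$ hold exactly in the classes of $S$. In those classes $G_a$ holds.

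Suppose that $A\notin S$. Let $S'$ be the set of $b$-classes with a move to a class outside $S$. By maximality of $S$, every move from an $a$-class outside $S$ leads into $S'$. Attach a leaf satisfying $\neg s\wedge q$ to each class in $S'$, and one satisfying $\neg s\wedge\neg q$ to $A$. At the old worlds, $T_a$ is false, and $T_b$ holds exactly in the classes of $S'$, where $G_b$ holds. Among the old worlds, $\Diamond_a\neg s$ holds only in $A$, where $\Box_a(m_a\to T_b)$ holds.

In both cases $\gamma$ holds everywhere, $\pi$ holds exactly at the old worlds, and $A$ has received a leaf. ∎

**Lemma 3.** *Suppose that $M\models s$, that $w$ satisfies $\mathit{idle}\wedge\Diamond_a\mathit{start}$, and that the plays on $(M,w)$ have bounded length. Let $(N,v)$ be an outcome of a forgetting operation for $a$ and $\pi$, with $N,v\models\neg\Box_a\pi$. Then $N,v\models G_a$ if and only if $a$ wins on $(M,w)$.*

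*Proof.* By Facts, $v$ satisfies $s\wedge\mathit{idle}$ and hence $\pi$. By Recovery, the component $K$ of $v$ in $N|\pi$ is bisimilar to $(M,w)$. So the game on $(K,v)$ has bounded plays and the same winner. Below, formulas are evaluated in $N$.

Some $\mathit{start}$-world of $K$ lies in the $a$-class of $v$, so $\delta$ holds on that class. Hence all its $s$-worlds satisfy $\pi$. As $\Box_a\pi$ fails, $v$ satisfies $\Diamond_a\neg s$, and therefore $G_a\vee\Box_a(m_a\to T_b)$.

Suppose that a world of $K$ satisfies $G_c$. A witness $u$ for $G_c$ satisfies $m_c\wedge\neg T_d$, which implies $\pi$. So $u$ is a legal move in $K$. Any reply in $K$ satisfies $m_d\wedge T_c\wedge\gamma$, and hence $G_c$ again. Thus $c$ is never stuck, and wins from the $c$-class of that world.

If $v$ satisfies $G_a$, it follows that $a$ wins. Otherwise each opening move in $K$ satisfies $m_a\wedge T_b\wedge\gamma$ and hence $G_b$, so $b$ wins. ∎

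It remains to show that PDL cannot identify the winner. An analogous fact is known for Boolean expressions on trees [7]. We give a proof because our programs may move in both directions.

**Lemma 4.** *No PDL formula defines the winner on the finite pointed models described in Lemma 3.*

*Proof.* A finite rooted tree determines a model as follows. Nodes at even depth are $a$-classes, and nodes at odd depth are $b$-classes. Each edge is a world belonging to its two endpoints, and satisfies $e_c$ if its upper endpoint is a $c$-class. Attach two extra leaves to the root class: a $\mathit{start}$-world and an $\mathit{idle}$-world, the latter being the point. Make $s$ true everywhere and all unused atoms false. Other agents have the identity relation.

Define trees $\mathsf{Win}_k$ and $\mathsf{Lose}_k$ recursively.

* $\mathsf{Lose}_0$ is a single node, and $\mathsf{Win}_0$ is a single edge.
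* The root of $\mathsf{Lose}_{k+1}$ has one child, whose immediate subtrees are $\mathsf{Win}_k$ and $\mathsf{Lose}_k$.
* $\mathsf{Win}_{k+1}$ is $\mathsf{Lose}_{k+1}$ with a second child of the root, whose only immediate subtree is $\mathsf{Win}_k$.

Player $a$ wins on $\mathsf{Win}_k$ and loses on $\mathsf{Lose}_k$.

Fix $n$ and consider $\mathsf{Win}_n$ and $\mathsf{Lose}_n$ together. For $j\le n$, a *$j$-block* is a subtree rooted at depth $2(n-j)$. It is a copy of $\mathsf{Win}_j$ or of $\mathsf{Lose}_j$. For worlds, write $u\approx_ju'$ in either of two cases:

* they are corresponding edges of $j$-blocks of the same kind;
* neither is an edge of a $j$-block, and they have the same depth and atoms.

The extra leaves count as having depth zero. Note that $\approx_{j+1}$ refines $\approx_j$.

*Claim.* If $j<n$ and $u\approx_{j+1}u'$, there is a relation-preserving map $h$ from the model of $u$ to that of $u'$ with $h(u)=u'$ and $h(z)\approx_jz$ for all $z$.

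Call a map between subtrees *tame* if it sends root to root, children to children, and each $j$-block identically onto a block of the same kind. There is a tame map between any two $(j+1)$-blocks. It is the identity, the inclusion $\mathsf{Lose}_{j+1}\to\mathsf{Win}_{j+1}$, or the map folding the second child onto the first. By recursion, there is a tame map between any two subtrees rooted at the same smaller depth: send all immediate subtrees of the first tamely to one immediate subtree of the second.

Along the branch to $u$, always choose the target on the branch to $u'$. If these branches reach blocks containing $u$ and $u'$, use the identity there. The induced map on edges, extended to the extra leaves in the obvious way, proves the claim.

Give atoms rank $0$, and let Boolean connectives take the maximum. Give $\langle\alpha\rangle\varphi$ rank one more than the maximum rank of $\varphi$ and the tests in $\alpha$. By induction on $j\le n$, formulas of rank at most $j$ are invariant under $\approx_j$. Indeed, the map in the claim preserves formulas of rank at most $j$. It therefore carries a path witnessing a diamond of rank $j+1$ at $u$ to one witnessing it at $u'$, and the situation is symmetric.

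The two points are related by $\approx_n$. So no formula of rank at most $n$ separates them. ∎

*Proof of Theorem 2.* Item 1 is Lemma 2. Put $\psi=\neg\Box_a\pi\wedge G_a$. By Success and Lemmas 2 and 3, $\langle\dagger_a\pi\rangle\psi$ says that $a$ wins on each model described in Lemma 3. Lemma 4 gives item 2. The final assertion follows from (A1). ∎

## 5 The effect of forgetting on a language

We now allow every formula of a language to be forgotten, including those that speak about forgetting.

**Definition 6.** An *epistemic language* $\mathcal L$ is a set of formulas interpreted on pointed models that, up to equivalence, contains the atoms and is closed under Boolean connectives and all $\Box_c$.

It is *closed under public actions* if it expresses $\langle\mathsf U,e\rangle\varphi$ whenever $\mathsf U$ is public and both $\varphi$ and the conditions of $\mathsf U$ are in $\mathcal L$.

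It *admits forgetting* if, for every agent $a$ and every $\pi\in\mathcal L$, there is a forgetting operation such that $\mathcal L$ expresses $\langle\dagger_a\pi\rangle\psi$ for all $\psi\in\mathcal L$.

**Theorem 3.** *An epistemic language that is closed under public actions and admits forgetting expresses every formula of $\mathcal L_\mu$.*

The proof uses leaves to record an arbitrary set of worlds. The record must use $b$-classes only, because a leaf in an $a$-class will mark the place where $a$ has forgotten.

Take five atoms $h_0,h_1,h_2,y,z$, with indices read modulo $3$. Given a formula $\sigma$, write $\bar p=\Diamond_b(\neg\sigma\wedge p)$ for each of these atoms $p$, and put
$$\rho_\sigma=\bigvee_{k<3}\Big(\bar h_k\wedge\big(\Diamond_a(\sigma\wedge\bar h_{k+1}\wedge\bar z)\vee(\bar y\wedge\neg\Diamond_a(\sigma\wedge\bar h_{k+1}))\big)\Big).$$

**Lemma 5.** *Let $(M,w)$ be a pointed model and $X$ a set of nodes of $M^\circ$. One can assign to each $b$-class of $M^\circ$ a valuation of the five atoms, its code, with the following property.*

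*Let $N$ be obtained by attaching leaves to classes of $M^\circ$. Suppose that each $b$-class receives at least one leaf, that all its leaves carry its code, and that $\sigma$ holds in $N$ exactly at the nodes of $M^\circ$. Then a node satisfies $\rho_\sigma$ in $N$ if and only if it belongs to $X$.*

*Proof.* Let $n(u)$ be the number of $b$-edges on the branch to $u$. The code of the $b$-class owned by $u$ makes $h_{n(u)}$ true and the other two $h_k$ false. It makes $y$ true exactly if $u\in X$, and $z$ true exactly if $u$ has a parent in $X$. At a node, the barred formulas report the code of its $b$-class.

Suppose that $u$ is entered by a $b$-edge. Then it satisfies $\bar h_{n(u)-1}$ and owns its $a$-class. It has $a$-children, since $M$ is reflexive. Each of them owns its $b$-class, satisfies $\bar h_{n(u)}$, and satisfies $\bar z$ exactly if $u\in X$. So $\rho_\sigma$ has the correct value at $u$.

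Otherwise $u$ owns its $b$-class and satisfies $\bar h_{n(u)}$. The function $n$ is constant on the $a$-class of $u$, so each node there reports $n(u)$ or $n(u)-1$. None reports $n(u)+1$ modulo $3$. Hence $\rho_\sigma$ agrees at $u$ with $\bar y$. ∎

For the rest of the section, let $\mathcal L$ be as in Theorem 3. Call a formula of $\mathcal L_\mu$ *available* if $\mathcal L$ expresses it. Given atoms $r,s$, write $\simeq'$ for bisimilarity with respect to all other atoms.

**Lemma 6.** *Let $\beta$ be available and not contain $r$. Suppose that $M\models s$ implies $M\models\beta$ for every $M$. Then $\mathcal L$ has a formula $F_a\beta$ with the following properties.*

1. *If there is a pointed model $(N,v)$ with $N\models\beta$, with $N,v\models s\wedge\Diamond_a\neg s$, and with $(N|s,v)\simeq'(M,w)$, then $M,w\models F_a\beta$.*
2. *If $M,w\models F_a\beta$, there is a pointed model $(N,v)$ satisfying $s\wedge\Box_a\beta\wedge\Diamond_a\neg s$ such that $(N|(s\wedge\Box_a\beta),v)\simeq'(M,w)$.*

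*Proof.* Let $\mathsf D$ be the public action with events $0,1$ and trivial preconditions that makes $s$ true at both events and $r$ true only at $1$. Put
$$\pi=s\wedge(r\to\Box_a\beta),\qquad F_a\beta=\langle\mathsf D,0\rangle\langle\dagger_a\pi\rangle\neg\Box_a\pi .$$
We have $M\otimes\mathsf D\models\pi$, so the postulates apply.

For 1, double $N$ in the same way, setting $r$ but leaving $s$ unchanged. The formula $\beta$ still holds everywhere, so $\pi$ agrees with $s$. With point $(v,0)$, we obtain a $\pi$-predecessor of $(M\otimes\mathsf D,(w,0))$ that falsifies $\Box_a\pi$. Now apply Success.

For 2, take an outcome $(N,v)$ falsifying $\Box_a\pi$. By Facts, $v$ satisfies $s\wedge\neg r$ and hence $\pi$. By Recovery, its component $K$ in $N|\pi$ is bisimilar to $(M\otimes\mathsf D,(w,0))$. So each $a$-class of $K$ contains an $r$-world, and every world of $K$ satisfies $s\wedge\Box_a\beta$ in $N$.

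Since $s\wedge\Box_a\beta$ implies $\pi$, the set $K$ is also the component of $v$ in $N|(s\wedge\Box_a\beta)$. Finally, every $s$-world in the $a$-class of $v$ satisfies $\pi$. So that class contains a world falsifying $s$. ∎

**Lemma 7.** *If $\varphi$ is available, so is $C\varphi$.*

*Proof.* Since $C\varphi\equiv[q:=\varphi]Cq$, it is enough to treat an atom $q$ different from $r,s$. Put
$$\beta=\Big(s\wedge\bigvee_c\Diamond_c\neg s\Big)\to\Big(q\wedge\bigwedge_c\Diamond_c\neg s\Big).$$
We show that $Cq\equiv F_a\beta$.

If $M,w\models Cq$, take the component of $w$, make $s$ true on it, and attach a $\neg s$-leaf to every class. Then $\beta$ holds everywhere, and Lemma 6(1) applies.

Conversely, take $(N,v)$ from Lemma 6(2), and let $K$ be the component of $v$ in the restriction. All worlds of $K$ satisfy $s\wedge\beta$ in $N$, and $v$ satisfies $\Diamond_a\neg s$. By induction along paths, all of them satisfy $q\wedge\bigwedge_c\Diamond_c\neg s$. Bisimilarity gives $M,w\models Cq$. ∎

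In Lemma 6(2), some $s$-worlds may disappear with the announcement, after serving as witnesses for diamonds. Common knowledge lets us exclude this.

**Lemma 8.** *Let $\theta$ and $\xi$ be available and positive in $x$, and let $\xi$ be $a$-local. Then $\xi[\nu x.\theta/x]$ is available.*

*Proof.* Choose $b\ne a$, and choose $r,s$ and the five coding atoms fresh. Write $\rho=\rho_s$ and $\varphi^*=[x:=\rho][!s]\varphi$. Put
$$\beta=C\Big(s\to(\rho\to\theta^*)\wedge(\Diamond_a\neg s\to\xi^*)\Big).$$
By (A2), closure under public actions and Lemma 7, we may regard $\beta$ as an available formula without $r$. If $s$ holds everywhere, then $\rho$ and $\Diamond_a\neg s$ hold nowhere, so $\beta$ holds everywhere. We show that $F_a\beta\equiv\xi[\nu x.\theta/x]$.

Suppose that the right side holds at $(M,w)$. Let $X$ be the extension of $\nu x.\theta$ in $M^\circ$, and make $s$ true on $M^\circ$. Attach $\neg s$-leaves coding $X$ to the $b$-classes, and one further $\neg s$-leaf to the $a$-class of the root.

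On the nodes, $\rho$ defines $X$ by Lemma 5. So does $\theta^*$, because $X$ is a fixed point. The only nodes satisfying $\Diamond_a\neg s$ lie in the $a$-class of the root, and they satisfy $\xi^*$ because $\xi$ is $a$-local. Thus $\beta$ holds everywhere, and Lemma 6(1) applies.

Conversely, take $(N,v)$ from Lemma 6(2), and discard the worlds unreachable from $v$. As $\beta$ begins with $C$, it now holds throughout $N$. Therefore $(N|s,v)\simeq'(M,w)$.

Let $X$ be the extension of $s\wedge\rho$ in $N$. By $\beta$, the set $X$ is a post-fixed point of $\theta$ in $N|s$, and $v$ satisfies $\xi$ there when $x$ denotes $X$. Since $X$ is contained in the greatest fixed point and $\xi$ is monotone, $v$ satisfies $\xi[\nu x.\theta/x]$ in $N|s$. This transfers to $(M,w)$. ∎

*Proof of Theorem 3.* Call literals and available local formulas *pieces*. We prove by induction that each $\chi\in\mathcal L_\mu$ is equivalent to a combination of pieces by $\wedge$ and $\vee$, in which a free atom occurs positively (negatively) only if it does so in $\chi$. Any such combination is available.

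The atomic cases and conjunction are immediate, and negation follows from De Morgan's laws. If $\chi$ is available, then $\Box_c\chi$ is itself a piece.

Consider $\nu x.\theta$. By induction, $\theta$ is available and equivalent to $B(x,\xi_1,\dots,\xi_m)$. Here the $\xi_i$ are available, local and positive in $x$, and $B$ is a positive Boolean combination of its arguments and of literals not involving $x$.

In any model, let $G$ be the greatest fixed point of $\theta$, and put $G'=B(\top,\xi_1(G),\dots,\xi_m(G))$. Then $G\subseteq G'$. Every world of $G'$ belongs to $B(G',\xi_1(G),\dots,\xi_m(G))$, which is contained in $\theta(G')$. So $G'$ is a post-fixed point, and $G'=G$. Hence
$$\nu x.\theta\equiv B\big(\top,\ \xi_1[\nu x.\theta/x],\ \dots,\ \xi_m[\nu x.\theta/x]\big).$$
The substituted formulas are local and have the required polarities. They are available by Lemma 8. ∎

## 6 An axiomatization

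We next show that nothing beyond the μ-calculus is needed.

**Definition 7.** The *converse announcement* $\langle !^{-1}\pi\rangle\psi$ holds at $(M,w)$ if some $\pi$-predecessor of $(M,w)$ satisfies $\psi$. *Full forgetting* is the operation whose outcomes are all the $\pi$-predecessors that satisfy $\neg\Box_a\pi$.

Full forgetting satisfies the postulates. From now on $\dagger$ refers to it, so that
$$\langle\dagger_a\pi\rangle\psi\equiv\langle !^{-1}\pi\rangle(\neg\Box_a\pi\wedge\psi).$$

A *μ-automaton* over a finite set $P$ of atoms has a finite set $Q$ of states, an initial state, a parity condition, and transitions $(q,S,(\Gamma_c)_c)$ with $S\subseteq P$ and $\Gamma_c\subseteq Q$. It accepts a pointed Kripke model if Eve wins the following game from the point and the initial state.

At position $(u,q)$, Eve chooses a transition from $q$ whose set $S$ is the $P$-valuation of $u$. For each $c$, she also chooses a relation $Z_c$ whose domain is the set of $c$-successors of $u$ and whose range is $\Gamma_c$. Adam chooses $c$ and the next position in $Z_c$. A player who cannot move loses, and the parity condition decides infinite plays.

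We use the following results about arbitrary Kripke models.

* **(M1)** Formulas of $\mathcal L_\mu$ and μ-automata can be effectively translated into each other [15].
* **(M2)** From a monadic second-order sentence one can compute a formula of $\mathcal L_\mu$ that holds at $(M,w)$ exactly when the sentence holds in the ω-expansion of $(M,w)$ [16].
* **(M3)** Validity in $\mathcal L_\mu$ is decidable, and Kozen's calculus [17] is sound and complete for it [15, 19].

The domain and relations of $M^\circ$ are monadic second-order definable in the ω-expansion. So by (M2), from $\chi\in\mathcal L_\mu$ we can compute $\chi^\circ\in\mathcal L_\mu$ such that, for all pointed Kripke models,
$$M,w\models\chi^\circ\iff M^\circ,w\models\chi.\tag{3}$$

In the next two statements, $x$ is an auxiliary atom outside $At$, and $\simeq$ ignores it.

**Lemma 9.** *From a μ-formula $\chi$, possibly containing $x$, one can compute $\mathrm{del}(\chi)\in\mathcal L_\mu$ with the following property. It holds at a pointed Kripke model $(M,w)$ exactly when some pointed Kripke model $(N,v)$ satisfies $\chi\wedge x$ and has $(N|x,v)\simeq(M,w)$.*

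*Proof.* Let $\mathcal A$ be an automaton for $\chi$ over a set of atoms that includes $x$. Let $Q^-$ be the set of states from which $\mathcal A$ accepts some pointed Kripke model whose point falsifies $x$. This set is computable by (M1) and (M3).

Define $\mathcal B$ with the same states, initial state and parity condition. It has the transition $(q,S\setminus\{x\},(\Gamma'_c)_c)$ whenever $\mathcal A$ has a transition $(q,S,(\Gamma_c)_c)$ with $x\in S$ and
$$\Gamma'_c\subseteq\Gamma_c\subseteq\Gamma'_c\cup Q^-\quad\text{for all }c.$$
Let $\mathrm{del}(\chi)$ be equivalent to $\mathcal B$.

Suppose that $(N,v)$ is as stated. Take a winning strategy for $\mathcal A$ on $N$, restrict each $Z_c$ to the $x$-worlds, and let $\Gamma'_c$ be its new range. A state lost from the range was paired with a $\neg x$-world in a winning position, so it belongs to $Q^-$. This gives a winning strategy for $\mathcal B$ on $(N|x,v)$. By bisimilarity, $\mathcal B$ accepts $(M,w)$.

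Conversely, take a winning strategy for $\mathcal B$ on $(M,w)$. The finite plays following it form a tree, whose $c$-edges are Adam's choices from $Z_c$. Give each play the atoms of its last world, and make $x$ true. This tree is bisimilar to $(M,w)$, because each $Z_c$ has full domain.

At each play, choose a transition of $\mathcal A$ that gives rise to the transition used. For each $c$ and each $q\in\Gamma_c\setminus\Gamma'_c$, add a $c$-edge to the point of a fresh Kripke model witnessing $q\in Q^-$. Eve wins for $\mathcal A$ on the result. She follows her old strategy in the tree, pairs each added point with its state $q$, and uses the witnessing strategies in the added models. Restricting to $x$ cuts off all the added models. ∎

**Proposition 1.** *For $\pi,\psi\in\mathcal L_\mu$,*
$$\langle !^{-1}\pi\rangle\psi\equiv\mathrm{del}\Big(\big(\psi\wedge C(x\leftrightarrow\pi)\big)^\circ\Big).\tag{4}$$

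*Proof.* Put $\chi=\psi\wedge C(x\leftrightarrow\pi)$. Given a $\pi$-predecessor $(N,v)$ satisfying $\psi$, interpret $x$ as $\pi$. Then $v$ satisfies $\chi\wedge x$, and hence $\chi^\circ\wedge x$ by (3) and Lemma 1(1). Lemma 9 gives the right side of (4).

Conversely, suppose that the right side holds at $(M,w)$, and take the pointed Kripke model $(N,v)$ provided by Lemma 9. By (3), the root of $N^\circ$ satisfies $\psi\wedge x$, and $x$ agrees with $\pi$ throughout $N^\circ$. Lemma 1 gives
$$(N^\circ|\pi,v)\simeq((N|x)^\circ,v)\simeq(M^\circ,w)\simeq(M,w).$$
So $(N^\circ,v)$ is a $\pi$-predecessor satisfying $\psi$. ∎

We have reached the main result.

**Theorem 4.** *Over S5 models with at least two agents, $\mathcal L_\mu$ is the least expressive epistemic language that is closed under public actions and admits forgetting.*

*Proof.* It has these properties by (A2) and Proposition 1. By Theorem 3, every epistemic language with these properties expresses all its formulas. ∎

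Let $\mathcal L_\mu^{\pm}$ be the closure of $\mathcal L_\mu$ under Boolean connectives, boxes, announcements and converse announcements. Thus fixed points are applied only to static formulas, and full forgetting is definable.

**Corollary 1.** *Validity in $\mathcal L_\mu^\pm$ is decidable. It is axiomatized by Kozen's calculus, propositional reasoning, replacement of equivalents, and the following computable families of axioms, for $\chi,\pi,\psi\in\mathcal L_\mu$:*

* *$\chi\leftrightarrow\chi^\circ$;*
* *the reduction of $[!\pi]\psi$ given by (A2);*
* *the equivalence (4).*

*Proof.* The axioms are valid on models, and the rules preserve this validity. Eliminating dynamic operators from the inside out turns any formula, effectively and provably, into some $\chi\in\mathcal L_\mu$. By (3) and Lemma 1(1), $\chi$ is valid on models exactly when $\chi^\circ$ is valid on all Kripke models. Both assertions now follow from (M3). ∎

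## 7 Forgetting without factual change

Theorem 3 uses assignments to obtain an atom that is true everywhere. For full forgetting they can be avoided. Let $\mathcal L_{\Box!\dagger}$ extend $\mathcal L_\Box$ with announcements and full forgetting only.

Fix atoms $p,q$, and call their four valuations *colours*. With $\kappa$ ranging over the colours, put
$$\tau=\bigwedge_c(\Diamond_cp\wedge\Diamond_c\neg p),\qquad \eta=\bigwedge_c\bigvee_\kappa\Box_c\neg\kappa .$$
Leaves never satisfy $\tau$. If every class of a model receives a $p$-leaf and a $\neg p$-leaf, then $\tau$ holds exactly at the old worlds. The result is an outcome of fully forgetting $\tau$, whether or not $\tau$ held in the original model.

**Lemma 10.** *The language $\mathcal L_{\Box!\dagger}$ is effectively closed under $C$.*

*Proof.* First, $C\eta\equiv\langle\dagger_a\eta\rangle\top$. The formula $\eta$ persists in submodels, so it holds throughout any $N|\eta$. This gives the direction from right to left.

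For the other direction, add to the $a$-class of $w$ a world of the same colour as $w$. Put that world in a $b$-class with three new worlds of the other colours, and let all further new classes be singletons. The new worlds falsify $\eta$, and its value at the old worlds is unchanged.

We reduce the general case to this one. Take two more atoms $p',q'$, and put
$$\begin{aligned}
\mathit{ban}&=\bigvee_c\Big(\big(p\leftrightarrow\Diamond_c(\neg\tau\wedge p')\big)\wedge\big(q\leftrightarrow\Diamond_c(\neg\tau\wedge q')\big)\Big),\\
\mathit{flag}&=\Diamond_a\langle !\tau\rangle\neg\varphi\wedge\bigwedge_{c\ne a}\Box_c\neg\tau,\\
\zeta&=(\tau\wedge\neg\mathit{ban})\vee\mathit{flag}.
\end{aligned}$$
Each class thus determines a colour, and all its worlds of that colour satisfy $\mathit{ban}$. Note also that $\mathit{flag}$ implies $\neg\tau$. We claim that
$$\neg C\varphi\equiv\langle\dagger_a\tau\rangle\langle !\zeta\rangle\neg C\eta .$$

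Suppose that $C\varphi$ fails at $(M,w)$. Take a shortest path from $w$ to a $\neg\varphi$-world $u$. Each class contains at most two worlds of this path. Attach to each class four leaves, one of each colour. Let their values of $p',q'$ name a single colour that the path does not use in that class.

Announcing $\zeta$ keeps the path and the four leaves in the $a$-class of $u$. Afterwards $\eta$ fails at $u$, which is still reachable from $w$.

Conversely, let $(N,v)$ be a $\tau$-predecessor satisfying $\langle !\zeta\rangle\neg C\eta$. In $N|\zeta$, a class with all four colours is reachable from $v$. One of its worlds satisfies $\mathit{ban}$ in $N$, and therefore $\mathit{flag}$.

Take a shortest path in $N|\zeta$ from $v$ to a world satisfying $\mathit{flag}$ in $N$. It has positive length, and all its earlier worlds satisfy $\tau$ in $N$. By the last conjunct of $\mathit{flag}$, its final step is an $a$-step. So the preceding world satisfies $\Diamond_a\langle !\tau\rangle\neg\varphi$, and $C\varphi$ fails at $(N|\tau,v)$. By (A2) and Proposition 1, $\varphi$ is invariant under bisimulation. Hence $C\varphi$ fails at $(M,w)$. ∎

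**Theorem 5.** *Over S5 models with at least two agents, there are effective equivalence-preserving translations between $\mathcal L_{\Box!\dagger}$ and $\mathcal L_\mu$ in both directions. The translation from $\mathcal L_\mu$ only requires one agent to forget, and only the two formulas $\tau$ and $\eta$.*

*Proof.* The translation into $\mathcal L_\mu$ is given by (A2) and Proposition 1. For the converse, use induction on the number of fixed-point operators, and within that on the formula. Only the case $\nu x.\theta$ needs an argument.

Let $\rho=\rho_\tau$, with coding atoms different from $p$. Rename the bound variables so that they do not occur in $\rho$ or $\tau$. Obtain $\theta'$ from $\theta$ by replacing each $\Box_c\chi$ with $\Box_c(\tau\to\chi)$, and then substituting $\rho$ for $x$. At a $\tau$-world of any $N$, the formula $\theta'$ says that $\theta$ holds in $N|\tau$ when $x$ denotes the extension of $\tau\wedge\rho$ in $N$. We claim that
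$$\nu x.\theta\equiv\langle\dagger_a\tau\rangle\big(\rho\wedge C(\tau\wedge\rho\to\theta')\big).$$

From left to right, attach a $p$-leaf and a $\neg p$-leaf to every class of $M^\circ$. Use Lemma 5 to make $\rho$ define, on the nodes, the extension of $\nu x.\theta$ in $M^\circ$.

From right to left, restrict the outcome $(N,v)$ to the component of $v$. The worlds satisfying $\tau\wedge\rho$ form a post-fixed point of $\theta$ in $N|\tau$ that contains $v$. Since $(N|\tau,v)\simeq(M,w)$, the claim follows.

The formula $\theta'$ has fewer fixed-point operators than $\nu x.\theta$. The induction hypothesis and Lemma 10 complete the proof. ∎

Full forgetting is definable from converse announcements. So public announcement logic with the converse operator of Definition 7 also has exactly the expressive power of $\mathcal L_\mu$ over these models.

## 8 Conclusions

The action of [12] extends to modal formulas with its form of recovery intact, and it succeeds whenever a successful, recoverable outcome exists. Over multi-agent S5, the price is the use of fixed points. Greatest fixed points suffice as preconditions for a basic formula, whereas PDL does not. When a language closed under public actions must handle the forgetting of all its own formulas, the μ-calculus is both necessary and sufficient.

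Some questions remain. The axioms of Corollary 1 are computed through automata, and we have not found a finite set of schemas in $\mathcal L_{\Box!\dagger}$ itself. Nor have we determined the complexity of that logic. Finally, the lower bounds use introspection, and it is open which languages admit forgetting over the other frame classes considered in [12].
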